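# Quantum Prior Hacking in the Presence of Forbidden Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aw and Sidajaya showed that if every output of a quantum channel has full rank, the prior of its Petz map can be chosen so that any evidence yields any conclusion. We extend this "prior hacking" to finite-dimensional channels with forbidden transitions. For arbitrary channels we give a sufficient condition in terms of Schur complements. It contains their theorem and admits conclusions that the classical Hall inequalities exclude. For faithful evidence, it is necessary and sufficient for hacking every entanglement-breaking channel that forbids no further transitions. Next, when a channel and its adjoint send all pure states to operators of corank at most one, we determine exactly when almost every pair of states is hackable. Among all qubit channels, this happens precisely for the positivity-improving ones and, up to unitaries, for partial amplitude damping. Finally, for many independent uses of any measurement, approximate hacking has a single-letter threshold. The optimal error tends exponentially to zero when the entropy of the conclusion is below the threshold, and to one when it is above.

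## I. Introduction

A test that never gives false positives seems to leave no room for interpretation. If it comes out positive on nine tenths of a population, no prior lets a Bayesian conclude that most of that population is healthy. Classically, such impossibilities are what protect inference from an agent who picks the prior to suit the conclusion.

Aw and Sidajaya [1] call this practice *prior hacking*. They identify its classical form with matrix scaling, which is governed by Hall-type inequalities [2, 3]. The conclusion cannot put more weight on a set of inputs than the evidence puts on the outputs reachable from that set.

Their quantum existence theorem [1, Theorem 4] replaces Bayes' rule by the Petz map [4]. It covers the *positivity-improving* channels, whose outputs all have full rank. On $\mathbb C^d$ such a channel needs at least $2d-1$ Kraus operators. Amplitude damping, dephasing and projective measurements are all excluded.

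The same hypothesis appears in the Schrödinger bridge problem of Georgiou and Pavon [5] and in its fixed-point treatments [3, 6]. Franks [7] removes it for approximate scaling by invertible or triangular matrices. A hacked prior is more constrained, since it determines both scaling matrices. For instance, the identity channel can be scaled between any two isospectral states, while its Petz update only returns the evidence. We know of no earlier general criterion for hacked priors of quantum channels with forbidden transitions.

Section II gives such a criterion (Theorem 1) and proves it sharp in two worst-case senses (Theorem 2). Under a corank-one assumption, it then characterizes the channels that are hackable for almost every pair of states (Theorem 3). Applications include a classification of qubit channels (Corollary 1) and dimension-independent guarantees for random channels (Corollary 2).

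Section III turns to many independent uses of a measurement. Once a vanishing error is allowed, the Hall inequalities give way to a single inequality between entropies (Theorem 4). Section IV concludes, and the longer proofs are in the Appendix.

## II. Single-Copy Setting

### A. The Formalism

Let $\mathcal E$ be a channel from $\mathbb C^n$ to $\mathbb C^m$, with Kraus operators $K_1,\dots,K_r$. The Petz update of evidence $\omega$ under a prior $\gamma$ is

$$
\hat{\mathcal E}_\gamma[\omega]=\sqrt\gamma\,\mathcal E^\dagger[\Gamma]\sqrt\gamma,\qquad \Gamma=\mathcal E[\gamma]^{-1/2}\,\omega\,\mathcal E[\gamma]^{-1/2}, \tag{1}
$$

with inverses taken on supports. The map $\hat{\mathcal E}_\gamma$ is unchanged by rescaling $\gamma$, and it sends $\mathcal E[\gamma]$ to $\gamma$. It is a channel when $\mathcal E[\gamma]$ is invertible.

We call $(\mathcal E,\rho,\omega)$ *hackable* if some state $\gamma$, a *hacked prior*, satisfies $\hat{\mathcal E}_\gamma[\omega]=\rho$. Taking traces shows that $\operatorname{supp}\omega\subseteq\operatorname{supp}\mathcal E[\gamma]$ in that case.

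If $\omega$ is faithful (of full rank), it follows that $\mathcal E[\gamma]$ is invertible. Applying the Petz map to $\lambda_{\min}(\omega)\mathcal E[\gamma]\le\omega$, and using Eq. (1), also gives

$$
\lambda_{\min}(\omega)\,\gamma\le\rho,\qquad \operatorname{supp}\gamma=\operatorname{supp}\rho. \tag{2}
$$

Our starting point is the theorem of [1], together with its easy converse. The argument in [1] identifies the boundary of the state space with the pure states, which is valid only for qubits. We therefore include a fixed-point proof along the lines of [3, 6].

**Lemma 1.** *A channel is hackable for all $(\rho,\omega)$ if and only if it is positivity improving.*

*Proof.* Let $\mathcal E$ be positivity improving. For every state $\gamma$, the matrix $A=\mathcal E^\dagger[\Gamma]$ is positive definite, because $\psi^\dagger A\psi=\operatorname{Tr}(\Gamma\,\mathcal E[\psi\psi^\dagger])>0$. The matrix

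$$g=A^{-1/2}(A^{1/2}\rho A^{1/2})^{1/2}A^{-1/2}\ge0$$

satisfies $gAg=\rho$. By Brouwer's theorem, the continuous map $\gamma\mapsto g^2/\operatorname{Tr}g^2$ has a fixed point. There $\hat{\mathcal E}_\gamma[\omega]$ is a multiple of $\rho$, and both have trace one.

Conversely, suppose $\rho$ is pure, $\mathcal E[\rho]$ is singular and $\omega$ is faithful. Eq. (2) would force $\gamma=\rho$, whereas $\mathcal E[\gamma]$ must be invertible. ∎

#### Forbidden Transitions

A *zero* of $\mathcal E$ is a pair of unit vectors $(\psi,\phi)$, up to phases, with $\phi^\dagger K_i\psi=0$ for all $i$. It says that input $\psi$ never produces output $\phi$.

For a subspace $X$ with projector $P_X$, write $\mathcal E(X)=\operatorname{supp}\mathcal E[P_X]$. Given $\rho$, call $X$ *critical* if $0\ne X\subseteq\operatorname{supp}\rho$ and $\mathcal E(X)\neq\mathbb C^m$.

Besides the probability $\operatorname{Tr}(P_X\rho)$, we use the weight of the largest part of $\rho$ that lies entirely in $X$:

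$$
w_X(\rho)=\max\{\operatorname{Tr}\sigma:\ 0\le\sigma\le\rho,\ \operatorname{supp}\sigma\subseteq X\}\ \le\ \operatorname{Tr}(P_X\rho).
$$

This is the trace of a Schur complement, or shorted operator [8]. Write $M_X$ for the compression of a matrix $M$ to $X$. For faithful $\rho$, the condition $\sigma\le\rho$ means $\sqrt\sigma\rho^{-1}\sqrt\sigma\le I$, so

$$
w_X(\rho)=\operatorname{Tr}\big[((\rho^{-1})_X)^{-1}\big]. \tag{3}
$$

The two weights agree when $\rho$ commutes with $P_X$. Coherence can make $w_X(\rho)$ much smaller.

### B. Prior Hacking for a Given Pair of States

**Theorem 1.** *Let $(\mathcal E,\rho,\omega)$ be arbitrary. Suppose that each critical subspace $X$, with $Y=\mathcal E(X)$, satisfies at least one of the following:*

1. $\operatorname{Tr}(P_X\rho)<\operatorname{Tr}(P_Y\omega)$;
2. $w_X(\rho)<w_Y(\omega)$;
3. *$\mathcal E$ is entanglement breaking and $w_X(\rho)<\operatorname{Tr}(P_Y\omega)$.*

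*Then there is a hacked prior $\gamma$ with $\mathcal E[\gamma]$ invertible.*

*Proof.* Restrict the input space to $\operatorname{supp}\rho$. This does not affect Eq. (1) for priors supported there. For $0<t<1$, the channel

$$\mathcal E_t=(1-t)\mathcal E+t\operatorname{Tr}(\cdot)\,I/m$$

is positivity improving. By Lemma 1 it has a hacked prior $\gamma_t$, whose Petz channel we denote by $\mathcal R_t$. By compactness, along some sequence $t\to0$ we have $\gamma_t\to\gamma$ and $\mathcal R_t\to\mathcal R$. The limit is a channel with

$$\mathcal R[\omega]=\rho,\qquad \mathcal R[\mathcal E[\gamma]]=\gamma.$$

If $\mathcal E[\gamma]$ is invertible, then $\mathcal R=\hat{\mathcal E}_\gamma$ by continuity, and we are done.

Otherwise $X=\operatorname{supp}\gamma$ is critical and $Y=\operatorname{supp}\mathcal E[\gamma]$. Every state on $Y$ is dominated by a multiple of $\mathcal E[\gamma]$, so $\mathcal R$ maps states on $Y$ to states on $X$. This contradicts each of the three conditions.

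1. The effect $\mathcal R^\dagger[P_X]$ has expectation one on every unit vector of $Y$. It therefore dominates $P_Y$, and $\operatorname{Tr}(P_X\rho)\ge\operatorname{Tr}(P_Y\omega)$.
2. If $0\le\sigma\le\omega$ is supported on $Y$, then $\mathcal R[\sigma]\le\rho$ is supported on $X$ and has the same trace. Hence $w_X(\rho)\ge w_Y(\omega)$.
3. Entanglement-breaking channels are the measure-and-prepare channels, and they form a closed convex set [9]. Eq. (1) preserves this form, so $\mathcal R=\sum_j\operatorname{Tr}(N_j\,\cdot)\tau_j$ for a POVM $\{N_j\}$ and states $\tau_j$. Let $J$ index the $\tau_j$ supported on $X$. Every $N_j$ with $j\notin J$ annihilates $Y$, so $\sum_{j\in J}N_j\ge P_Y$. The operator $\sum_{j\in J}\operatorname{Tr}(N_j\omega)\tau_j\le\rho$ then shows that $w_X(\rho)\ge\operatorname{Tr}(P_Y\omega)$. ∎

A positivity-improving channel has no critical subspaces, so Theorem 1 contains [1, Theorem 4]. Condition 1 is the direct analogue of Hall's inequality. Conditions 2 and 3 can hold when that inequality is violated.

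#### Sharpness of the Criterion

Write $\mathcal E'\succeq\mathcal E$ if every zero of $\mathcal E'$ is a zero of $\mathcal E$, or equivalently if $\mathcal E'(X)\supseteq\mathcal E(X)$ for all $X$. When hacking must succeed for all such channels, the Schur complement is exactly the relevant quantity.

**Theorem 2.** *Let $\mathcal E$ be a channel, $\rho$ a state and $\omega$ a faithful state.*

*(a) The triple $(\mathcal E',\rho,\omega)$ is hackable for every entanglement-breaking $\mathcal E'\succeq\mathcal E$ if and only if*
$$w_X(\rho)<\operatorname{Tr}(P_{\mathcal E(X)}\omega)\quad\text{for every critical }X.$$

*(b) Let $\mu_1\le\dots\le\mu_m$ be the eigenvalues of $\omega$. The triple $(\mathcal E',\rho,U\omega U^\dagger)$ is hackable for every channel $\mathcal E'\succeq\mathcal E$ and every unitary $U$ if and only if*
$$w_X(\rho)<\mu_1+\dots+\mu_{\dim\mathcal E(X)}\quad\text{for every critical }X.$$

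*Proof.* See Appendix A1. ∎

These are statements about classes of channels. An individual channel may be hackable for many more pairs, as we show next.

### C. Prior Hacking for Almost Every Pair of States

Take $n,m\ge2$. Call a zero $(\psi,\phi)$ *simple* if

$$\ker\mathcal E[\psi\psi^\dagger]=\mathbb C\phi,\qquad\ker\mathcal E^\dagger[\phi\phi^\dagger]=\mathbb C\psi.$$

All zeros are simple exactly when $\mathcal E$ and $\mathcal E^\dagger$ send pure states to operators of corank at most one. This holds, for example, whenever there are finitely many zeros.

In the coordinates $(\psi,\bar\phi)$, the zeros form a complex projective variety $\mathcal Z$. Linearizing its equations at a zero gives the space

$$
\mathcal T=\{(z,\bar v):\ z\perp\psi,\ v\perp\phi,\ \ \phi^\dagger K_iz+v^\dagger K_i\psi=0\ \text{for all }i\}. \tag{4}
$$

Its dimension is at least the local dimension of $\mathcal Z$. Call the zero *regular* if the two are equal. By the Jacobian criterion, $\mathcal Z$ is then a manifold near that zero, with tangent spaces given by Eq. (4).

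**Theorem 3.**

*(a) If $\mathcal E$ has a zero that is simple and regular, then a nonempty open set of pairs $(\rho,\omega)$ is not hackable.*

*(b) If all zeros are simple and none is regular, then for every $\omega$ the unhackable conclusions lie in a semialgebraic subset of the state space of codimension at least two.*

*In particular, a channel with only simple zeros is hackable for almost every pair if and only if it has no regular zero.*

*Proof.* See Appendix A2. ∎

### D. Prior Hacking for Notable Classes of Channels

Amplitude damping of strength $\lambda$ has Kraus operators $\operatorname{diag}(1,\sqrt{1-\lambda})$ and $\sqrt\lambda\,|0\rangle\langle1|$.

**Corollary 1.** *A qubit channel is hackable for almost every pair if and only if it is positivity improving or, up to input and output unitaries, amplitude damping with $0<\lambda<1$.*

*Proof.* Lemma 1 covers channels without zeros. Otherwise choose bases in which $(|0\rangle,|1\rangle)$ is a zero. Then

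$$K_i=\begin{pmatrix}a_i&b_i\\0&c_i\end{pmatrix},\qquad \|a\|=1,\quad a\perp b,\quad\|b\|^2+\|c\|^2=1,$$

and Eq. (4) reads $zc+\bar va=0$. If $a$ and $c$ are independent, the zero is simple and $\mathcal T=0$, so Theorem 3(a) applies.

If they are dependent, mixing the Kraus operators unitarily and changing an output phase gives amplitude damping with $\lambda=\|b\|^2$. For $0<\lambda<1$ this channel has just one zero. It is simple and has $\dim\mathcal T=1$, so Theorem 3(b) applies. For $\lambda=0$ hacking requires $\rho=\omega$, and for $\lambda=1$ it requires $\omega=|0\rangle\langle0|$. ∎

Two of the examples in [1] can now be described more precisely.

* *Amplitude damping*, $0<\lambda<1$. For any evidence, every conclusion is hackable except possibly those on the curve
$$\rho_{11}=s^2\omega_{11},\qquad\rho_{01}=s\,\omega_{01},\qquad0\le s\le1 \tag{5}$$
(Appendix A2). For diagonal evidence, the obstruction noted in [1] thus affects only diagonal conclusions.

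* *Complete dephasing.* Theorem 7 of [1] treats diagonal conclusions. If instead $\rho_{01}\ne0$, and $\omega_{00},\omega_{11}>0$, hacking is possible if and only if
$$\det\rho<\min\{\omega_{00}\rho_{11},\ \omega_{11}\rho_{00}\} \tag{6}$$
(Appendix A1). For example, evidence with $\omega_{00}=0.1$ can be hacked to $\rho_{00}=0.9$, $\rho_{01}=0.29$. Hall's inequalities would demand $\rho_{00}=\omega_{00}$.

Theorems 1 and 3 also show what remains of prior hacking below $2d-1$ Kraus operators.

**Corollary 2.** *Let $d,r\ge2$, and let $\mathcal E$ be the channel on $\mathbb C^d$ induced by a Haar-random isometry $\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$. The following hold almost surely.*

*(a) If $r\ge2d-1$, every pair is hackable. If $r\le2d-2$, a nonempty open set of pairs is not.*

*(b) Every pair satisfying*
$$\lambda_{\max}(\rho)<\tfrac r2\lambda_{\min}(\omega),\qquad\lambda_{\max}(\omega)<\tfrac r2\lambda_{\min}(\rho)$$
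*is hackable. When $d>2r$, the factor $r/2$ cannot be replaced by any number greater than $r$.*

*Proof.* See Appendix A3. ∎

## III. Many-Copy Setting

### A. Prior Hacking from Measurement Data

When the evidence is a classical record, the process that produced it is a measurement channel

$$\mathcal E[\cdot]=\sum_y\operatorname{Tr}(M_y\,\cdot)\,|y\rangle\langle y|,$$

with finitely many nonzero effects $M_y$. Writing $q_y=\langle y|\omega|y\rangle$, Eq. (1) becomes

$$
\hat{\mathcal E}_\gamma[\omega]=\sum_yq_y\frac{\sqrt\gamma M_y\sqrt\gamma}{\operatorname{Tr}(M_y\gamma)}. \tag{7}
$$

For $N$ independent uses, define the optimal hacking error

$$
\varepsilon_N=\inf_\gamma\tfrac12\Big\|\widehat{(\mathcal E^{\otimes N})}_\gamma[\omega^{\otimes N}]-\rho^{\otimes N}\Big\|_1 .
$$

The infimum is over all joint priors with $\operatorname{supp}\omega^{\otimes N}\subseteq\operatorname{supp}\mathcal E^{\otimes N}[\gamma]$.

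For a set $S$ of outcomes, let $f(S)=\operatorname{rank}\sum_{y\in S}M_y$ and $x(S)=\sum_{y\in S}x_y$. Define

$$
\mathcal P=\{x\ge0:\ x(S)\le f(S)\text{ for all }S\},\qquad
C(q)=\max_{x\in\mathcal P}\sum_{y:\,q_y>0}q_y\log\frac{x_y}{q_y}. \tag{8}
$$

The set $\mathcal P$ is a polymatroid [10]. The number $C(q)$ is the Shannon entropy of $q$ minus its entropy relative to $\mathcal P$ in the sense of [11]. We write $H$ for both the Shannon and von Neumann entropies, with natural logarithms.

**Theorem 4.** *Let $\mathcal E$ be any measurement channel, and let $\rho,\omega$ be any states. There is $c>0$ such that, for all large $N$:*

*(a) if $H(\rho)<C(q)$, then $\varepsilon_N\le e^{-cN}$;*

*(b) if $H(\rho)>C(q)$, then $\varepsilon_N\ge1-e^{-cN}$.*

*Proof.* See Appendix A4. ∎

Part (a) applies Theorem 1 to a slightly rotated typical subspace [12] of $\rho^{\otimes N}$. Part (b) uses the chain structure of the optimizer in Eq. (8), which goes back to Fujishige [13]. Related filtrations of tensor powers are used by Alman, Li and Pratt [14].

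### B. Notable Measurement Cases

* If *every effect is invertible*, then $C(q)=\log n$, in agreement with Lemma 1.
* For *measurement in a basis*, $C(q)=H(q)$. A diagonal prior can only return the evidence. General priors asymptotically reach every conclusion of smaller entropy.
* For the *test without false positives*, take a qubit with $M_+=\tfrac12|1\rangle\langle1|$ and $M_-=I-M_+$. Then $C(q)=\log2$ for $q_+\le\frac12$, and $C(q)=H(q)$ otherwise. Evidence that is 90% positive can therefore be hacked, with exponentially small error, to the diagonal conclusion that each subject is healthy with probability 95%.

## IV. Concluding Discussion

#### Forbidden Transitions & Schrödinger Bridges

Forbidden transitions constrain the Petz update less than they constrain Bayes' rule. On one copy, coherence in the conclusion replaces a probability by a smaller Schur complement. On many copies of a measurement, even a classical conclusion is constrained, asymptotically, only through its entropy.

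For faithful $\rho$ and $\omega$, each hacked prior yields an inference-consistent Schrödinger bridge by [1, Theorem 6]. Theorems 1 and 3(b) are therefore also existence theorems for these bridges.

#### Avenues for Future Work

Three gaps remain. First, Theorem 1 is not necessary for each individual channel, and Theorem 2 does not settle the worst case over all channels when coherent evidence is held fixed. Second, Theorem 3 is not a full classification when some zeros are not simple. Third, Theorem 4 covers neither $H(\rho)=C(q)$ nor channels with quantum outputs. Our existence proofs also give no efficient way to find the prior.

## Appendix A: Proofs

### A1. Proof for Theorem 2

*Sufficiency.* A subspace that is critical for $\mathcal E'\succeq\mathcal E$ is critical for $\mathcal E$. Both $\operatorname{Tr}(P_Y\omega)$ and $w_Y(\omega)$ increase with $Y$. Part (a) thus follows from condition 3 of Theorem 1. For part (b), Eq. (3) and Cauchy interlacing give $w_Y(U\omega U^\dagger)\ge\mu_1+\dots+\mu_{\dim Y}$, so condition 2 applies.

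*Necessity.* We first note an inequality. Suppose $\rho=gAg$, where $g>0$ and $A=aP_X+b(I-P_X)$ with $a,b>0$. Then $\rho^{-1}\ge a^{-1}g^{-1}P_Xg^{-1}$, so

$$(\rho^{-1})_X\ge a^{-1}((g^{-1})_X)^2.$$

Also $((g^{-1})_X)^{-1}\le g_X$, and $M\mapsto\operatorname{Tr}M^2$ is monotone on positive matrices. Eq. (3) now gives

$$
w_X(\rho)\le a\operatorname{Tr}\big[((g^{-1})_X)^{-2}\big]\le a\operatorname{Tr}\big[(g_X)^2\big]\le a\operatorname{Tr}(P_Xg^2). \tag{9}
$$

The last inequality is strict unless $g$ commutes with $P_X$.

Let $X$ be critical, with $Y=\mathcal E(X)$, and define

$$
\mathcal B[\cdot]=\operatorname{Tr}(P_X\,\cdot)\frac{P_Y}{\dim Y}+\operatorname{Tr}((I-P_X)\,\cdot)\frac Im .
$$

This channel is entanglement breaking. Its zeros have $\psi\in X$ and $\phi\perp Y$, so $\mathcal B\succeq\mathcal E$.

Suppose $\gamma$ is a hacked prior for $(\mathcal B,\rho,\omega)$. By Eq. (2), we may restrict the input space so that $\rho$ and $\gamma$ are faithful. Put $\theta=\operatorname{Tr}(P_X\gamma)$. Then $\theta<1$, because $\mathcal B[\gamma]$ is invertible.

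The operator $\mathcal B[\gamma]$ acts on $Y$ as the scalar $\theta/\dim Y+(1-\theta)/m$. Hence $A=\mathcal B^\dagger[\Gamma]$ has the form above, with

$$a=\frac{\operatorname{Tr}(P_Y\omega)}{\theta+(1-\theta)\dim Y/m}.$$

Eq. (9) yields $w_X(\rho)\le a\theta<\operatorname{Tr}(P_Y\omega)$, which proves (a). For (b), choose $U$ so that $Y$ is spanned by the lowest eigenvectors of $U\omega U^\dagger$. ∎

*Proof of Eq. (6).* A pure $\rho$ with $\rho_{01}\ne0$ satisfies Eq. (6) and has no critical subspace, so it is hackable. For faithful $\rho$, the critical subspaces are the two coordinate lines. Their weights are $\det\rho/\rho_{11}$ and $\det\rho/\rho_{00}$, so condition 3 of Theorem 1 gives sufficiency.

For necessity, apply Eq. (9) to each line, with $g=\sqrt\gamma$ and $A=\operatorname{diag}(\omega_{00}/\gamma_{00},\omega_{11}/\gamma_{11})$. The inequalities are strict, because a diagonal $g$ would give $\rho_{01}=0$. ∎

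### A2. Proof for Theorem 3

For $v\in\mathbb C^m$, define $L_v:\mathbb C^n\to\mathbb C^r$ by $L_vx=(v^\dagger K_ix)_i$. Then $\mathcal E^\dagger[vv^\dagger]=L_v^\dagger L_v$. At a simple zero $(\psi,\phi)$, put

$$
Q=I-\psi\psi^\dagger,\qquad L=L_\phi,\qquad\mathcal S=\{L_v\psi:v\in\mathbb C^m\},\qquad B=L^\dagger\Pi L,
$$

where $\Pi$ projects onto $\mathcal S^\perp$. Note that $B\psi=0$.

Simplicity says that $L$ is injective on $\psi^\perp$ and that $v\mapsto L_v\psi$ is injective on $\phi^\perp$. Hence $(z,\bar v)\mapsto z$ identifies $\mathcal T$ with $\psi^\perp\cap\ker B$, and

$$\operatorname{rank}B=n-1-\dim\mathcal T. \tag{10}$$

#### Part (b)

Suppose $(\mathcal E,\rho,\omega)$ is not hackable. Run the limit argument of Theorem 1 without restricting the input space. The limit prior $\gamma$ has $\mathcal E[\gamma]\phi=0$ for some unit vector $\phi$. Since all zeros are simple, $\gamma=\psi\psi^\dagger$ for a zero $(\psi,\phi)$.

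*Form of the limit channel.* As Kraus operators $K_i^t$ of $\mathcal E_t$, take $\sqrt{1-t}\,K_i$ together with $\sqrt{t/m}$ times the matrix units. Pad the list $K_i$ with zero matrices so that $K_i^t\to K_i$. This does not change $B$. Set

$$g_t=\sqrt{\gamma_t},\qquad h_t=\sqrt{\mathcal E_t[\gamma_t]},\qquad T_i^t=h_t^{-1}K_i^tg_t.$$

Since $\sum_iT_i^t(T_i^t)^\dagger=I$, we may assume $T_i^t\to T_i$. Then

$$\sum_iT_iT_i^\dagger=I,\qquad\rho=\sum_iT_i^\dagger\omega T_i. \tag{11}$$

The limit of $h_tT_i^t=K_i^tg_t$ gives

$$(I-\phi\phi^\dagger)T_i=u_i\psi^\dagger,\qquad u_i=\mathcal E[\psi\psi^\dagger]^{-1/2}K_i\psi.$$

For the remaining row, let $e_t\to\phi$ be a unit eigenvector of $h_t$ for its smallest eigenvalue $\delta_t$. Let $Q_t\to Q$ project onto the complement of the top eigenvector of $g_t$. Then

$$e_t^\dagger T_i^tQ_t=e_t^\dagger K_i^tG_t,\qquad G_t=g_tQ_t/\delta_t\ge0.$$

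The left side is bounded, $G_t$ has its range in that of $Q_t$, and $L$ is injective on $\psi^\perp$. Thus $G_t$ is bounded, and we may assume that it converges to some $G\ge0$ supported on $\psi^\perp$. Therefore, for some vector $\chi=(\chi_i)$,

$$
T_i=(u_i+\chi_i\phi)\psi^\dagger+\phi\phi^\dagger K_iG. \tag{12}
$$

*Dimension count.* The first identity in Eq. (11) gives

$$\sum_i\bar\chi_iu_i=0,\qquad\|\chi\|^2=1-\operatorname{Tr}(GL^\dagger LG).$$

The first of these equations says that $\chi\perp\mathcal S$. Hence $\xi=L^\dagger\chi$ lies in $\operatorname{ran}(L^\dagger\Pi)=\operatorname{ran}B$.

Substitute Eq. (12) into the formula for $\rho$. The vector $\chi$ enters only through $\sum_i\bar\chi_iu_i$, $\|\chi\|^2$ and $\xi$. Fix the phases of $\psi$ and $\phi$ by making their first nonzero coordinates positive. For fixed $\omega$, the state $\rho$ is then a semialgebraic function of $(\psi,\phi,G,\xi)$.

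No zero is regular, so the zeros with $\dim\mathcal T=j$ form a set of complex dimension at most $j-1$. By Eq. (10), the corresponding parameters have real dimension at most

$$2(j-1)+(n-1)^2+2(n-1-j)=n^2-3.$$

Semialgebraic maps do not increase dimension [15], and the state space has dimension $n^2-1$. This proves (b).

For amplitude damping, Eq. (12) gives $T_1=\operatorname{diag}(1,s)$ with $0\le s\le1$, and $T_i=\chi_i|1\rangle\langle0|$ for $i>1$. Eq. (11) then gives Eq. (5).

#### Part (a)

Let $(\psi,\phi)$ be simple and regular, and put

$$\rho_\epsilon=(1-(n-1)\epsilon)\psi\psi^\dagger+\epsilon Q.$$

We claim that, for some small $\epsilon>0$, the state $\rho_\epsilon$ lies outside the closure of $\{\hat{\mathcal E}_\gamma[I/m]:\mathcal E[\gamma]>0\}$. Evidence near $I/m$ is faithful and channels contract the trace norm. The claim therefore makes a whole neighbourhood of $(\rho_\epsilon,I/m)$ unhackable.

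If the claim fails, then along a sequence $\epsilon\to0$ there are priors with $\mathcal E[\gamma]>0$ and

$$\rho:=\hat{\mathcal E}_\gamma[I/m]=\rho_\epsilon+o(\epsilon).$$

*Step 1: two identities.* By Eq. (2), $\operatorname{Tr}(Q\gamma)=O(\epsilon)$. Rescale $g=\sqrt\gamma$ so that $\psi^\dagger g\psi=1$, and write

$$p=g\psi=\psi+z,\qquad g=pp^\dagger+k.$$

Then $z\perp\psi$ and $\|z\|=O(\sqrt\epsilon)$, while $k\ge0$, $k\psi=0$ and $k\to0$. We have $\rho=gAg$ with $A=\frac1m\mathcal E^\dagger[\mathcal E[g^2]^{-1}]$.

The matrix $D=Q-z\psi^\dagger$ satisfies $Dg=k$. Evaluating $D\rho D^\dagger$ and $D\rho\psi$ gives

$$
kAk=\epsilon Q+zz^\dagger+o(\epsilon),\qquad kAp=-z+o(\epsilon). \tag{13}
$$

*Step 2: the nearest zero.* The zeros near $(\psi,\phi)$ are simple and regular. Their input vectors therefore form a complex submanifold of projective space. Its tangent space at $\psi'$ is $\psi'^\perp\cap\ker B'$, where primes refer to the zero $(\psi',\phi')$.

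Choose $\psi'$ on this submanifold nearest to the ray of $p$. With a suitable phase,

$$p=c(\psi'+z'),\qquad c=1+O(\epsilon)>0,\qquad z'\perp\ker B',\qquad\|z'\|\le\|z\|.$$

The kernel of $B$ contains $\psi$ and the tangent space at $\psi$, so $B\psi'=O(\|z\|^2)$. Consequently

$$Bz=Bp=Bz'+O(\epsilon). \tag{14}$$

*Step 3: the singular part of $A$.* Put $s=\|z'\|+\|k\|$. Then $\mathcal E[g^2]=c^4\mathcal E[\psi'\psi'^\dagger]+O(s)$, and invertibility forces $s>0$. The smallest eigenvalue $\delta^2$ of $\mathcal E[g^2]$ has a unit eigenvector $e=\phi'+O(s)$. The other eigenvalues stay bounded away from zero. Hence

$$A=\frac{L_e^\dagger L_e}{m\delta^2}+A_0,\qquad 0\le A_0=O(1). \tag{15}$$

Since $L_{\phi'}\psi'=0$, we have

$$L_ep=L_{e-\phi'}\psi+Lz'+o(s),\qquad L_eg=(L_ep)\psi^\dagger+Lk+o(s).$$

In particular, $\delta=\|L_eg\|_{\rm HS}=O(s)$ and $\Pi L_ep=\Pi Lz'+o(s)$. For each fixed $v\in\mathbb C^m$, the eigenvector equation and $k\psi=0$ give

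$$\delta^2v^\dagger e=v^\dagger\mathcal E[g^2]e=\langle L_eg,L_vg\rangle_{\rm HS}=\langle L_ep,L_v\psi\rangle+o(s).$$

So the component of $L_ep$ in $\mathcal S$ is $o(s)$, and

$$L_ep=\Pi Lz'+o(s). \tag{16}$$

*Step 4: the limit.* Eqs. (13) and (15) give $\|L_ek\|=O(\delta\sqrt\epsilon)$. As $L$ is injective on $\psi^\perp$, it follows that $\|k\|=O(s\sqrt\epsilon)$. Thus $\|z'\|/s\to1$. Pass to a subsequence along which

$$z'/s\to u,\qquad k/(s\sqrt\epsilon)\to\kappa\ge0,\qquad s/\sqrt\epsilon\to\zeta\ge0.$$

Tangent spaces vary continuously, so $u$ is a unit vector orthogonal to $\ker B$. Hence $\beta=u^\dagger Bu>0$, and Eq. (16) gives $\delta^2/s^2\to\beta$.

Divide the first identity in Eq. (13) by $\epsilon$. In the limit, $\kappa L^\dagger L\kappa/(m\beta)\ge Q$, so $\kappa$ is positive definite on $\psi^\perp$.

Divide the second identity by $\sqrt\epsilon$ and multiply on the left by $u^\dagger B$. By Eqs. (14)–(16), the limit is

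$$\frac{(Bu)^\dagger\kappa\,(Bu)}{m\beta}=-\zeta\beta\le0.$$

But $Bu$ is a nonzero vector in $\psi^\perp$, so the left side is positive. This contradiction proves the claim. ∎

### A3. Proof for Corollary 2

A Haar-random isometry arises from a Gaussian tuple $(K_i)$ by right multiplication with $(\sum_iK_i^\dagger K_i)^{-1/2}$. This invertible change of input coordinates preserves simplicity, regularity and dimensions of subspaces. We may therefore check these properties for almost every tuple.

We use the standard dimension count for subrepresentations [16]. Consider the tuples for which some $X$ of dimension $a$ and $W$ of dimension $b$ satisfy $K_iX\perp W$ for all $i$. They form a variety of dimension at most $rd^2-rab+a(d-a)+b(d-b)$. Almost surely, then, every such pair of subspaces satisfies

$$rab\le a(d-a)+b(d-b). \tag{17}$$

We also use a spectral bound. For a Petz channel with $r$ Kraus operators, the effect $\hat{\mathcal E}_\gamma^\dagger[\psi\psi^\dagger]$ has rank at most $r$. Hence

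$$\lambda_{\max}\big(\hat{\mathcal E}_\gamma[I/d]\big)\le r/d. \tag{18}$$

*Part (a).* If $r\ge2d-1$, Eq. (17) with $a=b=1$ excludes zeros, and Lemma 1 applies. If $r<d$, Eq. (18) makes all pairs near $(\psi\psi^\dagger,I/d)$ unhackable.

Let $d\le r\le2d-2$. The tuples with a marked zero form a vector bundle over $\mathbb P^{d-1}\times\mathbb P^{d-1}$, which is smooth and irreducible. Every tuple has a zero, since $r$ hyperplanes meet the Segre variety of dimension $2d-2$.

By Sard's theorem, for almost every tuple the $r$ equations have independent differentials at all zeros. These zeros are then regular. The non-simple zeros form a proper subvariety of the bundle, whose generic fibre has smaller dimension than $\mathcal Z$. So almost surely there is a simple regular zero, and Theorem 3(a) applies.

*Part (b).* Let $X$ be critical and $W=\mathcal E(X)^\perp$, with dimensions $a$ and $b$. If $a\le b$, Eq. (17) rearranges to

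$$(d-b)(a+b)\ge a\big((r-1)b+a\big)\ge\tfrac r2\,a(a+b).$$

Therefore

$$\operatorname{Tr}(P_X\rho)\le a\lambda_{\max}(\rho)<(d-b)\lambda_{\min}(\omega)\le1-\operatorname{Tr}(P_W\omega).$$

If $b\le a$, exchange $(X,\rho)$ with $(W,\omega)$. In both cases condition 1 of Theorem 1 holds.

Finally, let $d>2r$ and $\omega=I/d$. Give $\rho$ one eigenvalue slightly above $r/d$, and make the others equal. These others exceed $1/(2d)$. For any factor greater than $r$, such a pair can satisfy both inequalities, yet it violates Eq. (18). ∎

### A4. Proof for Theorem 4

By Eq. (7) we may take $\omega$ diagonal. Let $V_S=\sum_{y\in S}\operatorname{ran}M_y$, so that $f(S)=\dim V_S$. Use the same notation for sets of outcome strings $\mathbf y$, with rank function $f_N$.

Fix an optimizer $x$ of Eq. (8), with $x_y=0$ whenever $q_y=0$. For $q_y>0$ we have $x_y>0$, since $q$ itself is feasible. Put $\ell_y=\log(x_y/q_y)$, whose mean under $q$ is $C=C(q)$.

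Let $\eta=|H(\rho)-C|/3$. All probabilities called exponentially small below are bounded by Hoeffding's inequality.

#### Part (a)

We first show that

$$x^{\otimes N}(S)\le f_N(S)\quad\text{for every set }S\text{ of strings}. \tag{19}$$

By Edmonds' theorem [10], each vertex $v$ of $\mathcal P$ comes from a list of distinct outcomes $y_1,\dots,y_l$ through

$$v_{y_j}=f(\{y_1,\dots,y_j\})-f(\{y_1,\dots,y_{j-1}\}),$$

with all other coordinates zero. Choosing successive complements gives linearly independent subspaces $U_y\subseteq\operatorname{ran}M_y$ with $\dim U_y=v_y$. Tensor products of independent families are independent. Thus the inequalities in Eq. (19) hold for any tensor product of $N$ vertices, and by convexity they hold for $x^{\otimes N}$.

Let $q'$ be $q^{\otimes N}$ conditioned on $\sum_j\ell_{y_j}\ge N(C-\eta)$. The discarded probability is exponentially small. For large $N$, Eq. (19) gives

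$$q'(S)\le2e^{-N(C-\eta)}f_N(S).$$

Next, discard the eigenvalues of $\rho^{\otimes N}$ below $\lambda=e^{-N(H(\rho)+\eta)}$ and renormalize. Subspaces in general position with respect to the finitely many $V_S^\perp$ are dense. After an arbitrarily small rotation, we therefore obtain a state $\rho'$ with three properties:

* it is exponentially close to $\rho^{\otimes N}$;
* its nonzero eigenvalues are at least $\lambda$;
* its support $F$ satisfies $\dim(F\cap V_S^\perp)=\max\{0,\dim F-f_N(S)\}$ for all $S$.

Let $X\subseteq F$ be critical for $\mathcal E^{\otimes N}$. Let $S$ be the nonempty set of strings whose effects annihilate $X$. Then $0\ne X\subseteq F\cap V_S^\perp$, so $\dim X\le\dim F-f_N(S)$. For large $N$ we have $\lambda>2e^{-N(C-\eta)}$, and hence

$$\operatorname{Tr}(P_X\rho')\le1-\lambda f_N(S)<1-q'(S).$$

This is condition 1 of Theorem 1 for the evidence $q'$. Some Petz channel of $\mathcal E^{\otimes N}$ therefore maps $q'$ exactly to $\rho'$. By contractivity, it maps $q^{\otimes N}$ exponentially close to $\rho^{\otimes N}$.

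#### Part (b)

Work with the outcomes for which $q_y>0$. Call $S$ *tight* if $x(S)=f(S)$. By submodularity of $f$, tight sets are closed under unions and intersections.

Each $y$ lies in a tight set, since otherwise $x_y$ could be increased. Let $D_y$ be the smallest one. If $y'\in D_y$, a small amount can be moved from $x_{y'}$ to $x_y$ without leaving $\mathcal P$. Optimality then gives $\ell_{y'}\le\ell_y$.

Let $\theta_1<\theta_2<\cdots$ be the values of $\ell$. Each set $S_j=\{y:\ell_y\le\theta_j\}$ is a union of sets $D_y$, and so is tight. With $S_0=\emptyset$, define

$$\tau=\sum_je^{-\theta_j}\big(P_{V_{S_j}}-P_{V_{S_{j-1}}}\big).$$

Tightness gives

$$\operatorname{Tr}\tau=\sum_je^{-\theta_j}x(S_j\setminus S_{j-1})=\sum_yq_y=1.$$

Moreover, $\operatorname{ran}M_y$ lies in the span of the eigenvectors of $\tau$ with eigenvalue at least $e^{-\ell_y}$.

Let $W$ be the span of the eigenvectors of $\tau^{\otimes N}$ with eigenvalue at least $e^{-N(C+\eta)}$. Then $\dim W\le e^{N(C+\eta)}$. Also $\operatorname{ran}M_{\mathbf y}\subseteq W$ whenever $\sum_j\ell_{y_j}\le N(C+\eta)$. By Eq. (7), for every admissible prior $\gamma$, the update puts all but an exponentially small weight on $\sqrt\gamma\,W$. This bound does not depend on $\gamma$.

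On the other hand, the eigenvalues of $\rho^{\otimes N}$ above $e^{-N(H(\rho)-\eta)}$ have exponentially small total weight. The remaining eigenvalues contribute at most

$$e^{-N(H(\rho)-\eta)}\dim W\le e^{-N\eta}$$

to the weight of $\sqrt\gamma\,W$. The projector onto this subspace therefore distinguishes the update from $\rho^{\otimes N}$ with exponentially small error, uniformly in $\gamma$. ∎
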